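# When Do Incomplete Instances Let a Discriminative Learner Recover the Whole Belief Net?

Claude

*Autonomous unpublished manuscript*

This report answers a question suggested by the ELR algorithm of Greiner, Su, Shen and Zhou (GSSZ05a; GSSZ05b). ELR chooses the CPtables of a fixed structure to maximize the conditional likelihood of the class. On complete data, this criterion leaves the CPtables undetermined. However, the NP-hardness proof in (GSSZ05b) uses the labels of *incomplete* instances to constrain the distribution of the attributes. We ask when such labels determine *every* CPtable entry, so that ELR converges to the same net as a generative learner.

We classify the augmented naïve Bayes structures for which this happens however many values the attributes take. In particular, every tree-augmented (TAN) structure with at least four attributes has this property, even when the class is binary. Instances with at most two missing values suffice, and we determine exactly when one missing value is enough.

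Section A states the classification. Section B proves its negative half. Sections C and D prove its positive half, first for nearby parameters and then for all parameters. Section E gives the consequences for ELR on randomly blocked data, and Section F compares the result with earlier work.

## A. Definitions and Main Result

The class $C$ takes values $k\in\{1,\dots,K\}$, where $K\ge2$. Each of the $n$ attributes takes values in $\{0,\dots,r-1\}$, where $r\ge 2$. In an *augmented naïve Bayes* structure (FGG97), $C$ points to every attribute, and the arcs among the attributes form an arbitrary acyclic graph $H$.

The words "parent", "child" and "(connected) component" will always refer to $H$. A *family* is an attribute together with its parents. A *chain* is a component whose underlying graph is a path and in which no attribute has two parents.

A parameter setting $\Theta$ consists of strictly positive CPtables, as in ELR's softmax representation, and defines a distribution $P=P_\Theta$. We call $\Theta$ *generic* if its free entries (all but one in each row) are algebraically independent over $\mathbb Q$. Almost every $\Theta$ is generic.

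A *query* $q$ assigns values to some of the attributes, and its *answer* is $P(C\mid q)$. Two settings for the same structure are *$m$-equivalent* if they give the same answer to every query with at most $m$ missing attributes.

Complete queries are never enough. If we multiply $P$ by a nonconstant positive function of a parentless attribute and renormalize, we obtain a different, $0$-equivalent setting.

For $m\ge1$, call a component *$m$-exceptional* if at least one of the following holds:

1. One of its attributes is a child of all its other attributes. (This includes every component with one or two attributes.)
2. $K=2$, and it is a chain of three attributes.
3. $K=2$, $m=1$, and it is a chain.

**Theorem 1** Fix $K\ge2$, $m\ge1$ and an augmented naïve Bayes structure.

(a) Suppose no component is $m$-exceptional. Then for every $r\ge2$, each generic $\Theta$ is $m$-equivalent only to itself.

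(b) Suppose some component with $s$ attributes is $m$-exceptional. Then for every $r\ge 2Ks$, each generic $\Theta$ is $m$-equivalent to a continuum of other settings.

In (a), the competing setting need not be generic or close to $\Theta$. Note also that the property is not monotone in the structure. For $n\ge4$ and large $r$, it fails for naïve Bayes, holds for every TAN, and fails again when $H$ is complete.

The proofs use three tools.

**Balanced functions.** Write $\mathbb E_k[h\mid q]$ for the expectation of a function $h$ of the attributes, given $C=k$ and $q$. We say $h$ is *balanced at $q$* if this value does not depend on $k$.

Suppose $\Theta'$ is $m$-equivalent to $\Theta$, and let $P'=P_{\Theta'}$. The complete queries show that

$$g(x)=P'(k,x)/P(k,x) \tag{1}$$

does not depend on $k$. As $P'(k,q)=P(k,q)\,\mathbb E_k[g\mid q]$, the function $g$ is balanced at every query with at most $m$ missing attributes.

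**Variations.** Let $F$ be the linear space spanned by the functions that depend on a single family. The derivative of $\ln P(k,x)$ in any direction has the form

$$\varphi_k(x)=\eta_k+\sum_i\varphi_{k,i}(x_i,x_{\mathrm{pa}(i)})\ \in F .$$

Here each $\varphi_{k,i}$ is a *centered term for $i$*, meaning that it has mean zero under each class-$k$ row of the CPtable of $i$. Conversely, every choice of constants $\eta_k$ and centered terms arises from some direction, after adding one common constant to all the $\varphi_k$. That constant affects no ratio of probabilities, so we ignore it.

The derivative of $\ln[P(k\mid q)/P(1\mid q)]$ is

$$\mathbb E_k[\varphi_k\mid q]-\mathbb E_1[\varphi_1\mid q]. \tag{2}$$

This is a directional form of Proposition 3 of (GSSZ05b). Hence a variation preserves the answers to the complete queries, to first order, iff all the $\varphi_k$ equal one function $f\in F$. It then preserves the answer to $q$ iff $f$ is balanced at $q$.

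**Jacobian criterion** (see (ER93)). Let $h_1,\dots,h_l$ be rational functions of the free entries, with rational coefficients, and let $\Theta$ be generic. Then the transcendence degree of $\mathbb Q(h_1(\Theta),\dots,h_l(\Theta))$ over $\mathbb Q$ equals the rank of their Jacobian at $\Theta$.

## B. Proofs: Exceptional Structures

**Proof of Theorem 1(b):** The components are independent given the class. So whether a function of one component is balanced at $q$ depends only on the part of $q$ in that component.

*Some attribute $w$ is a child of all the others.* Multiply the CPtable of $w$, in every class, by $1+\epsilon f$, where $f$ is a function of the $s$ attributes. We impose two sets of linear equations on $f$:

- It has mean zero under every row of this CPtable. This gives $Kr^{s-1}$ equations.
- It is balanced at every incomplete query on the component that specifies $w$. This gives $(K-1)\,r\,[(r+1)^{s-1}-r^{s-1}]$ equations.

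Since $e^y-1\le2y$ on $[0,1]$, there are at most $[K+2(K-1)(s-1)]\,r^{s-1}<r^s$ equations. So a nonzero solution $f$ exists. For small $\epsilon$ we obtain valid CPtables, and $P(k,q)$ is multiplied by $1+\epsilon\,\mathbb E_k[f\mid q]$. This factor is $1$ when $w$ is missing, and is independent of $k$ otherwise. Hence no answer changes.

*$K=2$ and the component is a chain with $s\ge3$.* The sums $f$ of functions of the arcs of the chain form a space of dimension $(s-1)r^2-(s-2)r$.

By the Markov property, $\mathbb E_1[f\mid q]-\mathbb E_2[f\mid q]$ is a sum with one term for each maximal run of missing attributes. That term depends only on the run and on the values of its at most two neighbors. It therefore suffices to impose one equation for each run and each assignment to its neighbors.

- If $s=3$, all the runs together give $r^2+4r+1$ equations. The solution space has dimension at least $r^2-5r-1$, which exceeds $1$ when $r\ge6$.
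- If $m=1$, the runs of length one give $(s-2)r^2+2r$ equations. The solution space has dimension at least $r^2-sr$, which exceeds $1$ when $r>s$.

In either case there is a nonconstant solution $f$. The distributions proportional to $e^{\epsilon f}P$ factor according to the given structure. So $f$ gives a nonzero direction in the kernel of the Jacobian of the answers. At a generic $\Theta$ the rank of this Jacobian is maximal, and hence locally constant. The constant rank theorem now gives a continuum of $m$-equivalent settings. ∎

## C. Proofs: Nearby Parameters

The positive half rests on a configuration of three or four attributes, which we call a *seed*. Table I lists the four types. We write $i\nsim j$ when no family contains both $i$ and $j$.

*Table I. Seeds used in the proof of Theorem 1(a)*

| Type | Arcs | Conditions | Sets to be blocked |
|---|---|---|---|
| 1 | $w\to v\to u$, and an arc between $v$ and $t$ | $u\nsim w$, $u\nsim t$ | $\{v\}$ |
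| 2 | $v\to w\leftarrow t$, and an arc between $u$ and $v$ | $u\nsim w$ | $\{v\}$, $\{t\}$ |
| 3 | $w\to v\to u$, within a chain | $K\ge3$ | $\{v\}$ |
| 4 | $w\to v\to u\to t$, within a chain | $m\ge2$ | $\{u\}$, $\{v\}$, $\{u,v\}$ |

In every type, $u$ and $v$ are joined by an arc, and $u\nsim w$.

A component in which no attribute has two parents is a rooted tree, and we may move its root anywhere. This preserves the set of distributions. It also preserves genericity, as the old and new parameters are equal in number and are rational functions of each other.

**Proposition 2** After re-rooting trees if necessary, every component that is not $m$-exceptional contains a seed.

**Proof:** First suppose the component is a rooted tree. If some $v$ has three neighbors $u,t,w$, then rooting the tree at $w$ gives a seed of type 1. Otherwise the component is a chain, and rooting it at one end gives type 3 or type 4.

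Now suppose some attribute has at least two parents, and let $j$ be the last such attribute in a topological order of the component. Every descendant of $j$ has exactly one parent. The family of $j$ is not the whole component, so an arc joins some $v$ in this family to some $u$ outside it.

If $v=j$, then $u$ is a child of $j$, and it shares families only with $j$ and with its own children. Taking $t,w$ to be two parents of $j$ gives type 1.

If $v\ne j$, then $u$ is not a child of $j$. Otherwise $j$ would be its only parent, and we would have the cycle $j\to u\to v\to j$. As $j$ shares families only with its parents and children, $u\nsim j$. Taking $w=j$, and $t$ to be a parent of $j$ other than $v$, gives type 2. ∎

The next proposition carries information from a seed to the rest of its component. Below, $[\,\cdot\,]$ denotes the indicator of a condition.

**Proposition 3** Let $\Theta$ be generic, and let $h$ be balanced at every query with one missing attribute.

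(a) Let $i$ and $j$ be joined by an arc. Suppose that, for each assignment to the other attributes, $h$ has the form $h_1(x_i)h_2(x_j)$ with $h_2$ nowhere zero. Then $h$ does not depend on $x_i$.

(b) If $h$ does not depend on some attribute, then it does not depend on any attribute in the same component.

**Proof:** Fix the other attributes. For each value $y$ of $j$, let $D_y\in\mathbb R^r$ be the difference between the conditional distributions of $i$ in classes 1 and 2. Balance says that $h_1$ is orthogonal to every $D_y$.

Consider CPtables that make all the other attributes independent and uniform, and give $(x_i,x_j)$ weight $\epsilon^{[x_i\ne x_j]}$ in class 1 and weight $\epsilon^{[x_i\ne0]}$ in class 2. As $\epsilon\to0$, $D_y$ tends to the difference of unit vectors $e_y-e_0$. So some minor of order $r-1$ formed from the $D_y$ is a nonzero rational function of the parameters.

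At a generic $\Theta$, the $D_y$ therefore span all vectors with sum zero, and $h_1$ is constant. This proves (a). For (b), apply (a) with $h_2=1$ along successive arcs. ∎

Now fix a seed and an assignment $z$ to the attributes outside it. We write $a,b,c,d$ for the values of $u,v,t,w$ respectively, omitting $c$ in type 3. Let

$$B=\{\text{complete assignments that extend } z \text{ and have } d\ne0\}.$$

The *seed queries* are the members of $B$, together with the queries obtained from them by blocking one of the sets in Table I. We withhold the value $d=0$ on purpose, because Section D needs it to exclude distant solutions.

**Proposition 4** Let $\Theta$ be generic, and let $J$ be the union of the sets to be blocked. If $f\in F$ is balanced at every seed query, then the restriction of $f$ to $B$ does not depend on the attributes in $J$.

**Proof:** The balance conditions form a linear system on the restrictions to $B$ of the functions in $F$. Its coefficients are rational in $\Theta$. The restrictions that do not depend on $J$ always solve it.

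It suffices to find settings $\Theta_\epsilon$ for which a subsystem converges, as $\epsilon\to0$, to a system with no other solutions. A minor of the required order is then a nonzero rational function, and so is nonzero at every generic $\Theta$.

We choose $\Theta_\epsilon$ so that, given class $k$ and a seed query, each completion has probability proportional to $\epsilon^{\mathrm{cost}_k}$, with the costs in Table II.

*Table II. Costs used in the proof of Proposition 4*

| Type | Class 1 | Class 2 | Class 3 |
|---|---|---|---|
| 1 | $2[a\ne0][b\ne0]+[b\ne c]$ | $4[b=c]+2[b\ne a]+[b\ne d]$ | |
| 2 | as in type 1 | as in type 1, plus $2[c\ne d]+[c\ne0]$ | |
| 3 | $[b\ne a]$ | $[b\ne d]$ | $[b\ne0]$ |
| 4 | $[a\ne c]+[b\ne d]$ | $2[a\ne b]+[b\ne0]$ | |

To see that such settings exist, view $\epsilon^{\mathrm{cost}_k}$ as a product with one factor for each summand, and make all unmentioned CPtables uniform.

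- In type 1, every factor belongs to an arc at $v$. Give each child of $v$ in the seed a CPtable proportional to its factor. Give $v$ a CPtable proportional to the product of the remaining factors and those children's normalizing sums.
- In type 2, use the arc between $u$ and $v$ to give $(a,b)$ a distribution proportional to the factor that involves $a$. Let $\chi(b,c,d)\le1$ be the product of the other factors. Give each value $d\neq0$ of $w$ the probability $\chi(b,c,d)/r$, and give the remainder to $d=0$.
- In types 3 and 4, the normalized product is a Markov chain along the seed.

When each of two classes has a unique cheapest completion of a query, the limiting equation says that $f$ agrees on these two completions. We now solve the limiting equations. Throughout, $d\ne0$.

*Type 1.* Here $f=\alpha(a,b)+\beta(b,c,d)$. Block $v$. Class 1 chooses $b=0$ if $a\ne0$, and $b=c$ if $a=0$. Class 2 chooses $b=a$ if $a\ne c$, and $b=d$ if $a=c\ne d$. This gives

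$$\alpha(a,0)+\beta(0,c,d)=\alpha(a,a)+\beta(a,c,d)\qquad(a\notin\{0,c\}), \tag{3}$$

$$\alpha(0,c)+\beta(c,c,d)=\alpha(0,0)+\beta(0,c,d)\qquad(c\ne0), \tag{4}$$

$$\alpha(c,0)+\beta(0,c,d)=\alpha(c,d)+\beta(d,c,d)\qquad(c\ne d). \tag{5}$$

Comparing (5) with (3) at $a=d$ yields

$$\alpha(c,d)-\alpha(c,0)=\alpha(d,d)-\alpha(d,0),$$

which also holds when $c=d$. So $\alpha(a,b)-\alpha(a,0)$ depends only on $b$. After moving this difference into $\beta$, we may assume that $\alpha$ depends only on $a$. Equations (3) and (4) then give $\beta(b,c,d)=\beta(0,c,d)$ for every $b$.

*Type 2.* Here $f=\alpha(a,b,c)+\beta(b,c,d)$. Block $t$. Class 1 chooses $c=b$. Class 2 chooses $c=d$ if $b\ne d$, and $c=0$ if $b=d$.

So for each pair $c\ne b$ there is a $d\ne0$ such that $f(a,b,b,d)=f(a,b,c,d)$ for all $a$. Indeed, take $d=c$ if $c\ne0$, and $d=b$ otherwise. It follows that $\alpha(a,b,c)-\alpha(a,b,b)$ does not depend on $a$. After moving this difference into $\beta$, we may assume $\alpha=\alpha(a,b)$.

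The extra costs do not involve $b$, so the argument for type 1 applies and gives $f=\alpha(a)+\beta(c,d)$. Blocking $t$ once more gives $\beta(b,d)=\beta(d,d)$ for all $b\ne d$. Hence $f$ depends on neither $v$ nor $t$.

*Type 3.* Here $f=\alpha(a,b)+\beta(b,d)$, and the three classes give

$$f(a,a,d)=f(a,d,d)=f(a,0,d).$$

The first and last terms show that $\beta(b,d)-\beta(0,d)$ depends only on $b$. So we may assume that $\beta$ depends only on $d$. The last two terms then give $\alpha(a,d)=\alpha(a,0)$ for all $d\ne0$.

*Type 4.* Here $f=\alpha(a,b)+\beta(b,d)+\gamma(a,c)$. Blocking $u$, blocking $v$, and blocking both give, respectively,

$$\begin{aligned}
\alpha(c,b)+\gamma(c,c)&=\alpha(b,b)+\gamma(b,c),\\
\alpha(a,d)+\beta(d,d)&=\alpha(a,a)+\beta(a,d),\\
\alpha(c,d)+\beta(d,d)+\gamma(c,c)&=\alpha(0,0)+\beta(0,d)+\gamma(0,c).
\end{aligned}$$

The third equation, together with the first at $b=0$, shows that $\alpha(c,b)-\gamma(0,c)+\gamma(c,c)$ depends only on $b$. So $\alpha$ is a sum of two one-variable functions, which we move into $\gamma$ and $\beta$. With $\alpha=0$, the first two equations say that $\gamma$ and $\beta$ do not depend on their first arguments. ∎

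**Proposition 5** If no component is $m$-exceptional, then at every generic $\Theta$ the Jacobian of the answers to the queries with at most $m$ missing attributes has trivial kernel.

**Proof:** By (2), a direction in the kernel is given by a function $f\in F$ that is balanced at all of these queries. Take a seed in any component. Proposition 4, applied for every $z$, shows that $f$ does not depend on $v$ wherever $d\ne0$. Exchanging the names of the values $0$ and $1$ of $w$ gives the same conclusion wherever $d\ne1$.

So $f$ does not depend on $v$ at all. By Proposition 3(b), it does not depend on this component. This holds for every component, so $f$ is constant and the direction is zero. ∎

## D. Proofs: Distant Parameters

Proposition 5 leaves open the possibility of a second, distant net with the same answers. To exclude it, we need a fact about matrices.

Index $r\times r$ matrices by $0,\dots,r-1$, and call a matrix *normalized* if its row $0$ and its column $0$ consist of ones. Write $\circ$ for the entrywise product. For a positive matrix $p$ and a positive vector $\sigma$, let $N(p,\sigma)$ be the stochastic matrix with entries $p(a,b)\sigma(b)/(p\sigma)_a$.

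**Proposition 6** Let $p_1,p_2,M$ be positive normalized matrices. Suppose that the $2(r-1)^2$ free entries of $p_1$ and $p_2$ are algebraically independent over $\mathbb Q$, and that both matrices $p_k'=M\circ p_k$ are invertible. If

$$\det\big(M\circ[N(p_1,\sigma_1)-N(p_2,\sigma_2)]\big)=0 \tag{6}$$

for all positive $\sigma_1,\sigma_2$, then every entry of $M$ is $1$.

**Proof:** For an invertible matrix $p$, let $\Gamma(p)(a,b)=p(a,b)\,p^{-1}(b,a)$. This is the *relative gain array* of control theory (Bri66; JS86). It is unchanged by scaling the rows or columns of $p$.

*We first show that $\Gamma(p_k')=\Gamma(p_k)$.* After clearing denominators, (6) says that the matrix with entries

$$(p_2\sigma_2)_a\,p_1'(a,b)\,\sigma_1(b)-(p_1\sigma_1)_a\,p_2'(a,b)\,\sigma_2(b)$$

is singular. As this is a polynomial identity, it holds for all real $\sigma_1,\sigma_2$.

Fix $a_0$. Let $\sigma_1$ be column $a_0$ of $p_1^{-1}$, whose entries are nonzero by algebraic independence, and let $\sigma_2$ be positive. Then $p_1\sigma_1=e_{a_0}$. The rows $a\ne a_0$ are linearly independent, and their common kernel is spanned by

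$$h(b)=(p_1')^{-1}(b,a_0)\,/\,p_1^{-1}(b,a_0).$$

Row $a_0$ must also annihilate $h$, which means

$$\sum_b p_2(a_0,b)\,\sigma_2(b)\,[1-M(a_0,b)h(b)]=0 .$$

As $\sigma_2$ is arbitrary, $M(a_0,b)h(b)=1$ for all $b$. As $a_0$ is arbitrary, $\Gamma(p_1')=\Gamma(p_1)$. The argument for $k=2$ is symmetric.

*Next, the entries $\Gamma(p)(a,b)$ with $a,b\ge1$ are algebraically independent functions of a normalized $p$.* Evaluate their Jacobian where the free block of $p$ is $\mathrm{diag}(1/y_1,\dots,1/y_{r-1})$, with $\tau=1-\sum_a y_a\ne0$. There,

$$p^{-1}(a,b)=[a=b]\,y_a+y_ay_b/\tau\qquad(a,b\ge1).$$

For $a\ne b$, the differential of $\Gamma(p)(a,b)$ is $(y_ay_b/\tau)\,\mathrm dp(a,b)$. Along diagonal free blocks, $\Gamma(p)(a,a)=1+y_a/\tau$, and the map $y\mapsto y/\tau$ has the rational inverse $\zeta\mapsto\zeta/(1+\sum_a\zeta_a)$. So the Jacobian is block triangular and nonsingular.

*Hence the entries of $M$ are algebraic numbers.* The field $\mathbb Q(\Gamma(p_k))$ has transcendence degree $(r-1)^2$. It lies in $\mathbb Q(p_k')$, which has only $(r-1)^2$ generators. So the entries of $p_k'$ are algebraic over it, and therefore over $\mathbb Q(p_k)$. Each entry of $M$ is thus algebraic over both $\mathbb Q(p_1)$ and $\mathbb Q(p_2)$. The free entries of $p_1$ and $p_2$ are jointly independent, so each entry of $M$ is algebraic over $\mathbb Q$.

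It follows that $\Gamma(M\circ p)=\Gamma(p)$, which holds at $p=p_1$, is an identity in the normalized matrix $p$. By scaling and continuity, it holds whenever $p$ and $M\circ p$ are both invertible.

Finally, fix $a,b\ge1$. Let $p$ consist of a generic $2\times2$ block on rows $\{0,a\}$ and columns $\{0,b\}$, a permutation matrix on the remaining rows and columns, and zeros elsewhere. Put $\kappa=p(0,b)p(a,0)/[p(0,0)p(a,b)]$. The $(0,0)$ entry of the identity reads

$$\frac1{1-\kappa/M(a,b)}=\frac1{1-\kappa},$$

so $M(a,b)=1$. ∎

**Proof of Theorem 1(a):** Let $\Theta$ be generic, let $\Theta'$ be $m$-equivalent to it, and define $g$ by (1).

*Step 1: $\Theta'$ is also generic.* By Proposition 5 and the Jacobian criterion, the answers generate a field whose transcendence degree is the number of free entries. This field lies in $\mathbb Q(\Theta')$, so the free entries of $\Theta'$ are algebraically independent.

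*Step 2: the seed queries determine the interaction of $u$ and $v$ up to finitely many choices.* Fix a seed, an outside assignment $z$, and a value $c_0$ of $t$ if the seed has one. Abbreviate $P(k,a,b,c_0,d,z)$ to $P_k(a,b,d)$, and put

$$p_k(a,b)=\frac{P_k(a,b,d)\,P_k(0,0,d)}{P_k(a,0,d)\,P_k(0,b,d)} .$$

This does not depend on $d$, because $u\nsim w$. Define $p_k'$ from $P'$, and $M$ from $g$, by the same formula. These matrices are positive and normalized, and $p_k'=M\circ p_k$.

The arc between $u$ and $v$ can carry any positive joint distribution, separately in each class. So the free entries of $p_1,p_2$ are algebraically independent. By Step 1 the same holds for $p_1',p_2'$, which are therefore invertible.

Let $L$ be the field generated by the ratios $P(k,x)/P(k',x')$ with $x,x'\in B$. It contains the answers to the seed queries. It also contains the entries of $p_k$, as we may take $d=1$.

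Consider a variation that preserves the answers to the seed queries. On $B$, all its $\varphi_k$ agree, and by Proposition 4 they do not depend on $v$. So the variation also preserves $p_k$. By the Jacobian criterion, each entry of $p_k$, as a function of the parameters, is algebraic over the answers to the seed queries.

Now evaluate at the generic point $\Theta'$, whose answers equal those of $\Theta$. This shows that the entries of $p_k'$, and hence those of $M$, are algebraic over $L$.

*Step 3: the withheld value supplies new independent quantities.* Put

$$\sigma_k(b)=P_k(0,b,0)/P_k(0,0,0).$$

We claim that the $\sigma_k(b)$, for $k\in\{1,2\}$ and $b\ne0$, are algebraically independent over $L$. By the Jacobian criterion, it suffices to find variations that vanish on $B$ and give arbitrary derivatives to the $\ln\sigma_k(b)$. We treat one class $k$ at a time, and vary only CPtable rows consistent with $z$. Let $\lambda$ be an arbitrary function of $b$.

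In types 1, 3 and 4, $w$ is a parent of $v$. So

$$[d=0]\,\big(\lambda(b)-\mathbb E_k[\lambda\mid \mathrm{pa}(v)]\big)$$

is a centered term for $v$. It vanishes on $B$, and gives $\ln\sigma_k(b)$ the derivative $\lambda(b)-\lambda(0)$.

In type 2, we first construct a variation that, on assignments extending $z$, is a function $\mu(b,c)$ with $\mu(\cdot,c_0)=\lambda$.

- If $u$ is not a parent of $v$, take the centered term $\lambda(b)-\mathbb E_k[\lambda\mid\mathrm{pa}(v)]$ and add a suitable constant.
- If $u$ is a parent of $v$, let $T_c$ be the matrix whose $(a,b)$ entry is the CPtable entry for $v=b$ given $k,a,c,z$. It is invertible by genericity, and it depends on $c$ only if $t$ is a parent of $v$. Put $\nu=T_{c_0}\lambda$. Add the centered term $\nu(a)-\mathbb E_k[\nu\mid\mathrm{pa}(u)]$ for $u$, the centered term $(T_c^{-1}\nu)(b)-\nu(a)$ for $v$, and a suitable constant. The sum depends only on $(b,c)$, because $t$ is the only possible parent of $u$ in the seed.

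Let $\omega(b,c)$ be the CPtable entry for $w=0$ given $k,b,c,z$. Then $\mu(b,c)\big([d=0]/\omega(b,c)-1\big)$ is a centered term for $w$. Adding it produces the variation

$$[d=0]\;\mu(b,c)/\omega(b,c).$$

This vanishes on $B$. At $c=c_0$ and $d=0$ it equals $\lambda(b)/\omega(b,c_0)$, which is an arbitrary function of $b$. This proves the claim.

*Step 4: $g$ is constant.* Consider the $r$ queries that specify $u=a$, $t=c_0$, $w=0$ and $z$, and leave $v$ missing. In class $k$, the conditional distribution of $v$ is row $a$ of $N(p_k,\sigma_k)$.

On the completions of these queries, $g$ is the product of $M(a,b)$, a positive function of $a$, and a positive function of $b$. As $g$ is balanced, that function of $b$ is a null vector of the matrix in (6). So (6) holds at our particular $\sigma_1,\sigma_2$.

By Step 2, the coefficients of (6) are algebraic over $L$. By Step 3, it must then hold identically for vectors with $\sigma_1(0)=\sigma_2(0)=1$. Scaling $\sigma_k$ does not change $N(p_k,\sigma_k)$, so (6) holds for all positive vectors. By Proposition 6, every entry of $M$ is $1$.

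As $z$ and $c_0$ were arbitrary, $g$ factors into a function of $u$ times a function of $v$ for every assignment to the other attributes. By Proposition 3(a), $g$ does not depend on $u$. By Proposition 3(b), it does not depend on the component of $u$. Every component contains a seed, so $g$ is constant. Hence $P'=P$ and $\Theta'=\Theta$. ∎

## E. Learning from Randomly Blocked Data

Several experiments in (GSSZ05b) remove attribute values at random, at a fixed rate. We model this by drawing $N$ labeled instances independently from $P_\Theta$, and blocking each attribute value independently with probability $\rho\in(0,1)$.

Fix $\delta>0$ smaller than every entry of $\Theta$. Let $\widehat\Theta_N$ maximize the empirical conditional likelihood among the settings whose entries are all at least $\delta$.

**Corollary 7** Suppose $\Theta$ is generic and no component is $2$-exceptional. Then $\widehat\Theta_N\to\Theta$ in probability. In the free entries, $\sqrt N(\widehat\Theta_N-\Theta)$ is asymptotically normal with mean zero and covariance $I_\rho^{-1}$, where the conditional Fisher information $I_\rho$ is positive definite. As $\rho\to0$, the least eigenvalue of $I_\rho$ has

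- exact order $\rho$, if $K\ge3$ or no component is a chain;
- exact order $\rho^2$, if $K=2$ and some component is a chain with fewer than $r$ attributes.

**Proof:** A query $q$ with $j$ missing attributes occurs with probability $\rho^j(1-\rho)^{n-j}P(q)>0$, and its label has distribution $P(C\mid q)$. The expected conditional log-likelihood of $\Theta'$ therefore falls short of that of $\Theta$ by a positively weighted sum of the Kullback–Leibler divergences between their answers. By Theorem 1(a), $\Theta$ is the unique maximizer.

The negative Hessian at $\Theta$ and the covariance of the score both equal

$$I_\rho=\sum_{j=0}^n\rho^j(1-\rho)^{n-j}A_j,\qquad A_j=\sum_{q:\ j\text{ missing}}\ \sum_k P(k,q)\,\nabla\ln P(k\mid q)\,\nabla\ln P(k\mid q)^{\top}.$$

Each $A_j$ is positive semidefinite. Its kernel consists of the directions that preserve, to first order, the answers with $j$ missing attributes. By Proposition 5, $A_0+A_1+A_2$ is positive definite, and hence so is $I_\rho$.

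The criterion is smooth on a compact parameter set, and its expectation has a unique maximizer, which is interior and has a nonsingular Hessian. Consistency and asymptotic normality follow from the standard theorems on M-estimators (Vaa98, Theorems 5.7 and 5.23).

The reweighting described in Section A shows that $A_0$ is singular. In the first listed case, $A_0+A_1$ is positive definite by Proposition 5. In the second, it is singular by the count in Section B. The stated orders follow from the formula for $I_\rho$. ∎

So, with a binary class and a TAN structure on $n$ attributes, where $4\le n<r$, the shape of the tree matters when blocking is rare. The worst asymptotic variance is of order $1/(N\rho)$ if the tree branches, and of order $1/(N\rho^2)$ if it is a chain.

## F. Theorem 1 vs Earlier Results

For complete data, Roos et al. (RWGMT05) showed that discriminative learning of naïve Bayes, TAN and many other structures is equivalent to logistic regression. Khosravi et al. (KLCV19) described the infinitely many naïve Bayes distributions that agree with a given logistic regression. They select one by a generative criterion, in order to classify incomplete instances. Theorem 1(b) shows that, for naïve Bayes with many-valued attributes, ambiguity remains even when all the incomplete answers are known. Theorem 1(a) shows that it disappears for every TAN with at least four attributes.

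The closest identifiability results concern masked prediction. Liu et al. (LHRR22) ask which prediction tasks determine a hidden Markov model, and Cai and Shi (CS26) study how well masked-block conditionals determine a joint distribution. In the discrete positive result of (LHRR22), the predictor returns a joint distribution over two tokens, which permits a tensor decomposition. Here the target is a single fixed variable, which may be binary while the attributes have arbitrarily many values. To our knowledge, no earlier result establishes identifiability in this setting, even for TAN.

The proofs borrow two methods. Certifying a generic rank in a degenerate limit, as in Proposition 4, follows the tropical approach of Draisma (Dra08). The plan of Section D comes from rigidity theory. There, one shows that a framework equivalent to a generic rigid framework is itself generic up to congruence (JJS06), and that rigidity with a vertex to spare implies global rigidity (Tan15). Our withheld value plays the role of the spare vertex.

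Theorem 1 has several limits. It assumes that all attributes have the same number of values and that the class is a parent of each of them. It does not decide every exceptional structure when $r<2Ks$. It also excludes nongeneric truths, such as a naïve Bayes distribution inside a TAN model, which is one of the situations in Appendix G of (GSSZ05b). Finally, Corollary 7 concerns the maximizer of ELR's objective, and does not assert that gradient ascent finds it.

## References

(Bri66) E. H. Bristol. On a new measure of interaction for multivariable process control. *IEEE Transactions on Automatic Control*, 11:133–134, 1966.

(CS26) Y. Cai and J. Q. Shi. An identifiability theory of masked prediction: Mode blindness and mask schedules. arXiv:2608.01383, 2026.

(Dra08) J. Draisma. A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra*, 212:349–363, 2008.

(ER93) R. Ehrenborg and G.-C. Rota. Apolarity and canonical forms for homogeneous polynomials. *European Journal of Combinatorics*, 14:157–181, 1993.

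(FGG97) N. Friedman, D. Geiger, and M. Goldszmidt. Bayesian network classifiers. *Machine Learning*, 29:131–163, 1997.

(GSSZ05a) R. Greiner, X. Su, B. Shen, and W. Zhou. Structural extension to logistic regression: Discriminative parameter learning of belief net classifiers. *Machine Learning*, 59:297–322, 2005.

(GSSZ05b) R. Greiner, X. Su, B. Shen, and W. Zhou. Appendix to "Structural Extension to Logistic Regression". Report accompanying (GSSZ05a).

(JJS06) B. Jackson, T. Jordán, and Z. Szabadka. Globally linked pairs of vertices in equivalent realizations of graphs. *Discrete & Computational Geometry*, 35:493–512, 2006.

(JS86) C. R. Johnson and H. M. Shapiro. Mathematical aspects of the relative gain array. *SIAM Journal on Algebraic and Discrete Methods*, 7:627–644, 1986.

(KLCV19) P. Khosravi, Y. Liang, Y. Choi, and G. Van den Broeck. What to expect of classifiers? Reasoning about logistic regression with missing features. In *IJCAI*, 2019.

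(LHRR22) B. Liu, D. Hsu, P. Ravikumar, and A. Risteski. Masked prediction tasks: A parameter identifiability view. arXiv:2202.09305, 2022.

(RWGMT05) T. Roos, H. Wettig, P. Grünwald, P. Myllymäki, and H. Tirri. On discriminative Bayesian network classifiers and logistic regression. *Machine Learning*, 59:267–296, 2005.

(Tan15) S. Tanigawa. Sufficient conditions for the global rigidity of graphs. *Journal of Combinatorial Theory, Series B*, 113:123–140, 2015.

(Vaa98) A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
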